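# Sharp Contraction Limits of Convex Sets for Saturated Systems with Lightly Damped Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachable-set estimates for saturated linear systems can be built on one Lyapunov function with two contraction rates: a global rate $\lambda$, and a faster rate $\lambda_L$ valid while the input does not saturate. This paper determines how far apart these one-step rates can be when the level sets are the dilates of an arbitrary convex body. Suppose that the plant has $m$ inputs and at least $m+1$ eigenvalues of modulus at least $(1-\eta)\sqrt\lambda$, with $0<\eta\le1/2$. For ellipsoids, the gap $1-\sqrt{\lambda_L/\lambda}$ is at most $(m+1)\eta$. We prove that its supremum over all such plants, convex bodies and bounded feedback laws has exact order $\eta^{2/(\lfloor m/2\rfloor+3)}$ for $m\ne2$, and $\eta^{1/2}(\log(1/\eta))^{-1/4}$ for $m=2$. The constants depend only on $m$. For one input, a polygon and an ordinary saturated linear gain attain the order $\eta^{2/3}$.

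## I. Introduction

A bounded actuator has little effect on a linear plant far from the origin. Under unbounded noise, a contraction certificate for probabilistic reachable sets (PRS) must hold there too, and so it inherits the open-loop rate. Karam, Tacchi-Bénard and Fiacchini [1] proposed to recover the effect of feedback by attaching two rates to a single quadratic function: $\lambda$ everywhere, and $\lambda_L<\lambda$ in the region of linearity. Their sets are scaled by a rate between the two. The gap between these rates therefore limits the improvement over the open-loop estimate of [4].

It is observed in [1, Remarks 2 and 4] that their embedding of the saturation applies to any convex set, and that a gain can be designed to make the gap positive. Later work treats the two rates by numerical optimization over ellipsoids [2], and considers semialgebraic sets [3]. We ask how large the gap can be when the convex shape is free.

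Nonquadratic Lyapunov functions are known to certify more than quadratic ones [5]–[7]. General comparisons, however, bound the ratio of the two optimal rates by a fixed factor [8], which says nothing about rates close to one. The closest mathematical result is Schäffer's inequality [9]: an invertible contraction $T$ of an $n$-dimensional normed space satisfies $\|T^{-1}\|\le\sqrt{\mathrm e n}/|\det T|$. This concerns the case $m=n-1$ of our question. The growth of the constant with $n$ was established in [10]–[12], but the bound does not approach one when $|\det T|$ does. To our knowledge, the sharp behavior in this lightly damped regime has not been determined.

This work finds the exact order of the gap for every number of inputs. Let $\Delta_m(\eta)$ be the supremum of $1-\sqrt{\lambda_L/\lambda}$ over all convex bodies and all $m$-input plants having $m+1$ eigenvalues of modulus at least $(1-\eta)\sqrt\lambda$. We prove that

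$$
\Delta_m(\eta)\asymp
\begin{cases}
\eta^{2/(\lfloor m/2\rfloor+3)}, & m\ne2,\\[2pt]
\eta^{1/2}\big(\log(1/\eta)\big)^{-1/4}, & m=2,
\end{cases}
\qquad 0<\eta\le\tfrac12 . \tag{1}
$$

Ellipsoids give only $O(\eta)$. A change of shape can thus enlarge the gap by an unbounded factor, although no shape keeps it from vanishing. We deduce a size limit for symmetric two-rate Markov sets, and a stability form of Schäffer's inequality with the optimal exponent in every real dimension.

The upper bound covers every bounded feedback, including that of [1]. For $m=1$, the lower bound uses the controller of [1]. For $m\ge3$ it uses a linear gain whose output is scaled into the input set, and for $m=2$ a nonlinear homogeneous law. Multi-step certificates, and those whose level sets change shape, are outside our scope.

The proofs borrow quadratic regularization [13] and the Rota–Strang construction of invariant bodies [14]. Our random choice of frequencies is in the spirit of Bourgain's argument in [10].

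### A. Notation

The Euclidean norm is $|\cdot|$. A convex body $C$ is a compact convex set with the origin in its interior. Its gauge is $\|\cdot\|_C$ and its support function is $h_C$. We write $\mathscr E(P,r)=\{x:x^\top Px\le r\}$. The eigenvalues of $A$ are listed with multiplicity, with $|\mu_1|\ge\dots\ge|\mu_n|$.

We identify $\mathbb R^{2p}$ with $\mathbb C^p$; all subspaces are real. For $\theta\in\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, the rotation $R_\theta$ multiplies coordinate $j$ by $\mathrm e^{\mathrm i\theta_j}$. On $\mathbb R^{2p+1}$ it also fixes the last coordinate. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$, or on an auxiliary dimension $d\le m+2$.

## II. Preliminaries

### A. Definitions

**Definition 1 (Two-Rate Set).** Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $0<\lambda\le1$ and $0\le\lambda_L\le\lambda$. A convex body $C$ is a two-rate set with rates $(\lambda,\lambda_L)$ if

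$$
AC\subseteq\sqrt\lambda\,C,\qquad AC\subseteq\sqrt{\lambda_L}\,C+\operatorname{im}B. \tag{2}
$$

Its *gap* is $\delta=1-\sqrt{\lambda_L/\lambda}$.

### B. Problem Statement

Let $\mathcal U=[-1,1]^m$, let $v_k\in\mathcal U$ be a given nominal input, and let $\kappa$ be a feedback with values in $\mathcal U$. The deviation from the nominal trajectory obeys

$$
e_{k+1}=f(e_k,v_k)+w_k,\qquad f(e,v)=Ae+B\big(\kappa(e,v)-v\big).
$$

The noise is i.i.d., with zero mean and covariance $W\succ0$. In [1], $\kappa(e,v)$ is the componentwise saturation of $v+Ke$. We study certificates of the form

$$
\begin{aligned}
\|f(e,v)\|_C^2&\le\lambda\|e\|_C^2 &&\text{for all } e,\\
\|f(e,v)\|_C^2&\le\lambda_L\|e\|_C^2 &&\text{for all } e \text{ near } 0 .
\end{aligned} \tag{3}
$$

**Proposition 1.** *If (3) holds for some $\kappa$ and some $v$, then $C$ is a two-rate set. Conversely, for every two-rate set there is a feedback such that (3) holds whenever $\|v\|_\infty<1$.*

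*Proof.* Since $\kappa$ is bounded, $f(te,v)/t\to Ae$ as $t\to\infty$. This gives the first inclusion in (2). The second follows by taking $t>0$ small, because $Ae-f(te,v)/t\in\operatorname{im}B$.

Conversely, let $\kappa_0(e)$ be the shortest vector $u$ with $\|Ae+Bu\|_C\le\sqrt{\lambda_L}\|e\|_C$. It is positively homogeneous and bounded by a multiple of $|e|$. Set

$$
\kappa(e,v)=v+\vartheta\kappa_0(e),\qquad \vartheta=\max\{t\in[0,1]:v+t\kappa_0(e)\in\mathcal U\}. \tag{4}
$$

Then $f(e,v)$ is a convex combination of $Ae$ and $Ae+B\kappa_0(e)$, and $\vartheta=1$ near the origin. ∎

Law (4) is the familiar direction-preserving saturation [15]. If $(A+BK)C\subseteq\sqrt{\lambda_L}C$, one may use $\kappa_0(e)=Ke$ instead. The region of linearity is then that of [1], and for $m=1$ the two controllers coincide.

**Assumption 1.** We have $n>m$ and $|\mu_{m+1}|\ge(1-\eta)\sqrt\lambda$, where $0<\eta\le1/2$.

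In words, there are more slow modes than inputs. Our problem is to estimate $\Delta_m(\eta)$, the supremum of the gap over all $n$, $A$, $B$ and two-rate sets satisfying Assumption 1. This function is nondecreasing in $\eta$. Dividing $A$ by $\sqrt\lambda$ shows that one may take $\lambda=1$ when computing it.

## III. Contraction Limits of Two-Rate Sets

We first bound the gap from above, and then construct sets that attain these bounds.

### A. Ellipsoidal Bound

By (2), the norm $g(y)=h_C(y)+h_C(-y)$ satisfies

$$
g(A^\top y)\le\sqrt\lambda\,g(y)\ \ \forall y,\qquad g(A^\top y)\le\sqrt{\lambda_L}\,g(y)\ \ \forall y\in\ker B^\top. \tag{5}
$$

The following benchmark is an immediate consequence of Weyl's inequality [16].

**Proposition 2.** *If $n>m$, an ellipsoidal two-rate set satisfies $\lambda^m\lambda_L\ge|\mu_1\cdots\mu_{m+1}|^2$. Under Assumption 1, its gap is at most $(m+1)\eta$.*

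*Proof.* Choose coordinates in which $g$ is the Euclidean norm. By (5) and the min–max principle, the singular values of $A$ satisfy $\sigma_1\le\sqrt\lambda$ and $\sigma_{m+1}\le\sqrt{\lambda_L}$. Weyl's inequality $|\mu_1\cdots\mu_{m+1}|\le\sigma_1\cdots\sigma_{m+1}$ gives the first claim. Hence $1-\delta\ge(1-\eta)^{m+1}$. ∎

### B. Base Bound for Convex Sets

We reduce the problem to a norm that barely increases under a rotation, yet decreases markedly on a subspace.

**Definition 2.** A norm $g\le|\cdot|$ on $\mathbb R^d$, a rotation $R_\alpha$ and a subspace $H\ne\{0\}$ form an $(\eta,\delta)$-*model*, with $\eta,\delta>0$, if

$$
g(y)-g(R_\alpha y)\ge-\eta|y|\ \ \forall y,\qquad g(y)-g(R_\alpha y)\ge\delta|y|\ \ \forall y\in H .
$$

Every model has $\delta\le1$.

**Lemma 1.** *Let a two-rate set with gap $\delta$ satisfy Assumption 1. Then either $\delta\lesssim\eta$, or there is an $(\eta',\delta')$-model with $\eta'\asymp\eta$, $\delta'\asymp\delta$, $d\in\{m+1,m+2\}$, $d\le n$ and $\dim H\ge d-m$.*

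*Proof.* Take $\lambda=1$ and $g$ as in (5). The real Schur form gives an $A^\top$-invariant subspace $Y$, of dimension $d\in\{m+1,m+2\}$, on which all eigenvalues have modulus at least $1-\eta$. Put $M=A^\top|_Y$, $H=Y\cap\ker B^\top$ and $a=(1-\eta)^d$. Then $\dim H\ge d-m$ and $|\det M|\ge a$.

By John's theorem [17], $Y$ has a Euclidean norm with $|y|_0\le g(y)\le\sqrt d\,|y|_0$. In this norm, the singular values of $M^k$ are at most $\sqrt d$ and their product is at least $a^k$. Thus $|M^ky|_0\ge a^kd^{-(d-1)/2}|y|_0$. Define another Euclidean norm by

$$
|y|^2=(1-a)\sum_{k\ge0}a^k|M^ky|_0^2 .
$$

Using $g(M^ky)\le g(y)$ and $(1-a)/(1-a^3)\ge1/3$, we obtain

$$
|y|\le g(y)\le(3d^d)^{1/2}|y|,\qquad |My|\le a^{-1/2}|y| .
$$

In the new norm, the singular values of $M$ are at most $a^{-1/2}$ and have product at least $a$. All of them are therefore $1+O(\eta)$. The polar decomposition gives an orthogonal $U$ with $\|M^2-U^2\|\lesssim\eta$. Since $U^2\in SO(d)$, it equals some $R_\alpha$ in suitable orthonormal coordinates.

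By (5), $g(y)-g(M^2y)$ is nonnegative on $Y$ and at least $\delta|y|$ on $H$. Replacing $M^2$ by $R_\alpha$ changes it by at most $c\eta|y|$, where $c$ depends only on $m$. If $\delta>2c\eta$, dividing $g$ by $(3d^d)^{1/2}$ gives the model. ∎

The decrease of $g$ has zero mean over each torus orbit. For a nonsmooth norm, however, it may be concentrated on a very small set. The next lemma spreads it over a ball of radius comparable to $\sqrt\delta$.

Call $\xi$ a *slope* of $G:\Omega\to\mathbb R$ at $z_0$ if

$$
G(z)\ge G(z_0)+\xi^\top(z-z_0)-|z-z_0|^2\qquad\forall z\in\Omega. \tag{6}
$$

We will use functions $G=g\circ y$ on convex domains, where $g\le|\cdot|$ is a norm and the second derivatives of the map $y$ along unit directions have length at most $2$. Such functions have slopes everywhere. Indeed, choose a linear functional $x^*\le g$ that equals $g$ at $y(z_0)$. Then $|x^*|\le1$, and Taylor's formula gives (6) with

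$$
\xi=Dy(z_0)^\top x^*. \tag{7}
$$

**Lemma 2.** *Let $\Omega=\Omega+\alpha\subseteq\mathbb R^N$ and $\eta\geq0$. Let $G:\Omega\to\mathbb R$ be bounded, with $G(z)-G(z+\alpha)\ge-\eta$ on $\Omega$. For $x\in\mathbb R^N$, put*

$$
F(x)=\inf_{z\in\Omega}\{G(z)+2|x-z|^2\},\qquad\psi(x)=F(x)-F(x+\alpha)+\eta .
$$

a) *The function $\psi$ is continuous and nonnegative.*

b) *If $G(z_0)-G(z_0+\alpha)\ge\delta>0$ and $\xi$ is a slope at $z_0$, then $\psi\ge\delta/2$ on the ball of radius $\sqrt{\delta/8}$ centered at $x_0=z_0+\xi/4$.*

c) *The centers obtained from two points satisfy $|x_0-x_0'|\ge|z_0-z_0'|/2$.*

*Proof.* The function $F-2|\cdot|^2$ is finite and concave, hence continuous. Substituting $z+\alpha$ for $z$ gives $F(x+\alpha)\le F(x)+\eta$. This proves a).

For $z=z_0+h$, inequality (6) yields

$$
G(z)+2|x_0+x-z|^2\ge G(z_0)+\tfrac18|\xi|^2+\xi^\top x+|h-2x|^2-2|x|^2 .
$$

On the other hand, the trial point $z_0+\alpha$ gives

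$$
F(x_0+x+\alpha)\le G(z_0+\alpha)+\tfrac18|\xi|^2+\xi^\top x+2|x|^2 .
$$

Thus $\psi(x_0+x)\ge\delta-4|x|^2$, which proves b).

Adding two instances of (6) gives $(\xi-\xi')^\top(z_0-z_0')\ge-2|z_0-z_0'|^2$. Hence $(x_0-x_0')^\top(z_0-z_0')\ge|z_0-z_0'|^2/2$, and c) follows. ∎

**Proposition 3.** *Every $(\eta,\delta)$-model in dimension $d\ge2$ satisfies $\delta^{1+p/2}\lesssim\eta$, where $p=\lfloor d/2\rfloor$.*

*Proof.* Fix a unit vector $u\in H$ and apply Lemma 2 to $G(\theta)=g(R_\theta u)$ on $\mathbb R^p$, with $z_0=0$. The function $F$ is periodic, so $\psi$ has mean $\eta$ on $\mathbb T^p$. It is nonnegative, and at least $\delta/2$ on a ball of volume $\asymp\delta^{p/2}$. ∎

### C. Logarithmic Refinement for Two Inputs

A plane in $\mathbb C^2$ is always tangent to some torus orbit. Near the tangency, many of the balls in Lemma 2 contribute to the same orbit averages. This improves Proposition 3.

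**Proposition 4.** *Every $(\eta,\delta)$-model with $d=4$, $\dim H\ge2$ and $\delta$ below an absolute constant satisfies $\delta^2\sqrt{\log(1/\delta)}\lesssim\eta$.*

*Proof.* Take $\dim H=2$. After perturbing $H$ and halving $\delta$, we may assume that both coordinate maps $H\to\mathbb C$ are injective. Put $L=\log(1/\delta)$. We may also assume $\eta\le\delta^2\sqrt L$, since otherwise there is nothing to prove.

*Step 1: coordinates.* Diagonalize the forms $|y_1|^2$ and $|y_2|^2$ simultaneously on $H$. This gives a basis $u,u'$ with $|u|=1$ and $u_j'=\mathrm i\omega_ju_j$, where $\omega_j$ is real. After relabeling the coordinates and rescaling $u'$, we have $|\omega_1|\le\omega_2=1$. On $[0,1]\times\mathbb R^2$, define

$$
y(r,\theta)=\big(\mathrm e^{\mathrm i\theta_1}u_1,\ (1+r)\mathrm e^{\mathrm i\theta_2}u_2\big),\qquad G=g\circ y .
$$

The function $G$ is convex and $1$-Lipschitz in $r$, and $2$-Lipschitz in $\theta$. Formula (7) supplies its slopes. Since $y$ is affine in $r$, their first component $\xi_r$ is a subgradient of $G(\cdot,\theta)$, and $|\xi_r|\le1$.

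For $0\le t\le1$, the vector $(u+tu')/\sqrt{1+\omega_1^2t^2}\in H$ equals $y(z(t))$, where

$$
z(t)=\big(r(t),\arctan(\omega_1t),\arctan t\big),\qquad(1+r(t))^2=\frac{1+t^2}{1+\omega_1^2t^2}.
$$

With $a=1-\omega_1^2$, we have

$$
at^2/5\le r(t)\le at^2/2. \tag{8}
$$

The difference $G(r,\theta)-G(r,\theta+\alpha)$ is at least $-2\eta$ everywhere, and at least $\delta$ along $z(t)$.

*Step 2: $G$ is almost independent of $\theta$.* Let $\bar G(r)$ be its mean over $\mathbb T^2$. We claim that

$$
|G(r,\theta)-\bar G(r)|\le\delta^{1/20}. \tag{9}
$$

Put $Q=\lceil\delta^{-1/16}\rceil$. Suppose that some $q\in\mathbb Z^2$ with $0<\|q\|_\infty\le Q$ satisfies $\operatorname{dist}(q^\top\alpha,2\pi\mathbb Z)<\delta^{7/4}$. Then $\alpha$ is within $\delta^{7/4}$ of a point $\alpha'$ of the subgroup

$$
\Gamma=\{\theta\in\mathbb T^2:q^\top\theta\in2\pi\mathbb Z\}.
$$

This subgroup is a union of closed geodesics of total length $2\pi|q|$. Lemma 2 applies to $G(0,\cdot)$ with shift $\alpha'$ and parameters $2\delta^{7/4}$ and $\delta/2$. Integrating $\psi$ over the coset of $\Gamma$ through the center of the ball gives

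$$
\delta^{3/2}\lesssim Q\delta^{7/4}\lesssim\delta^{27/16}.
$$

This is false for small $\delta$. Hence $|1-\mathrm e^{\mathrm iq^\top\alpha}|\gtrsim\delta^{7/4}$ whenever $0<\|q\|_\infty\le Q$.

For fixed $r$, the function $G(r,\cdot)-G(r,\cdot+\alpha)$ has mean zero and is at least $-2\eta$. Its mean absolute value is thus at most $4\eta$. The Fourier coefficients of $G(r,\cdot)$ at these $q$ are therefore $O(\eta\delta^{-7/4})=O(\delta^{1/4}\sqrt L)$.

It follows that the Fejér mean of order $Q$ differs from $\bar G(r)$ by $O(\delta^{1/8}\sqrt L)$. It differs from the Lipschitz function $G(r,\cdot)$ by $O(Q^{-1}\log Q)$. This proves (9).

*Step 3: an arc on which $\xi_r$ is almost constant.* We find $\ell\in[\delta^{1/100},1/2]$, $b\in\mathbb R$ and $0<\sigma\le\zeta$ such that $\sigma\zeta\lesssim\ell^2/L$ and

$$
r(t)\le\sigma,\qquad|\xi_r(t)-b|\le\zeta\qquad\forall t\in[\ell,2\ell]. \tag{10}
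$$

Here $\xi(t)$ is the slope (7) at $z(t)$. If $a\le1/L$, take $\ell=1/2$, $b=0$, $\sigma=1/L$ and $\zeta=1$.

Otherwise, put $r_j=a\,100^{-j}$ for $j\ge0$. Let $b_j$ be the difference quotient of $\bar G$ over $I_j=[r_j/50,r_j/5]$. By convexity, $b_j$ is a nonincreasing sequence in $[-1,1]$. There are $\asymp L$ indices with $\delta^{1/100}\le10^{-j}\le\delta^{1/200}$, so one of them satisfies $b_{j-1}-b_j\lesssim1/L$.

Set $\ell=10^{-j}$ for this index. By (8), $r(t)$ lies between $I_j$ and $I_{j-1}$ when $t\in[\ell,2\ell]$. Convexity in $r$ and (9) give

$$
b_j-12\delta^{1/20}/r_j\le\xi_r(t)\le b_{j-1}+12\delta^{1/20}/r_j .
$$

Moreover, $\delta^{1/20}/r_j\le L\delta^{3/100}\le1/L$. Thus (10) holds with $b=b_j$, $\sigma=2\ell^2$ and $\zeta\asymp1/L$. For small $\delta$, we also have $\sigma\le\zeta$.

*Step 4: averaging over a thin slab.* Put $s=\sqrt{\sigma/\zeta}\le1$ and

$$
\tilde G(\varrho,\theta)=G(s\varrho,\theta)-bs\varrho,\qquad0\le\varrho\le1/s .
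$$

At the point corresponding to $z(t)$, the vector $(s(\xi_r-b),\xi_\theta)$ is a slope of $\tilde G$. By (10), the first coordinates of this point and of this slope both have modulus at most $\sqrt{\sigma\zeta}\lesssim\ell/\sqrt L$.

Apply Lemma 2 to $\tilde G$, with shift $(0,\alpha)$, at values $t\in[\ell,2\ell]$ spaced $4\sqrt\delta$ apart. There are at least $\ell/(4\sqrt\delta)$ of them. Their last coordinates are at least $2\sqrt\delta$ apart modulo $2\pi$. Part c), applied also to periodic translates, shows that the resulting balls are disjoint in $\mathbb R\times\mathbb T^2$.

Since $\sqrt\delta\le\ell/\sqrt L$, these balls lie in a slab $|\varrho|\lesssim\ell/\sqrt L$. On each torus of the slab, $\psi$ has mean $2\eta$. Consequently,

$$
\frac{\ell}{\sqrt\delta}\cdot\delta\cdot\delta^{3/2}\lesssim\eta\,\frac{\ell}{\sqrt L},
$$

which is the claim. ∎

### D. Synthesis of Extremal Sets

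We now choose a plant whose trajectories rarely return close to the directions that the input cannot shorten.

Let $g$ be a norm on $\mathbb C^p$ invariant under every $R_\theta$. Let $H\neq\{0\}$ have codimension $m$, and let $0<\gamma\le1/2$. A *chain* consists of $y^0,\dots,y^4\in H$ and $\theta^1,\dots,\theta^4\in\mathbb T^p$, with $g(y^i)=1$ for all $i$, such that

$$
g\big(y^i+R_{\theta^i}y^{i-1}\big)\ge2-\gamma,\qquad i=1,\dots,4. \tag{11}
$$

**Lemma 3.** *Let $S\subseteq\mathbb T^p$ have normalized measure at most $\nu>0$. Suppose that in every chain some sum $\theta^{i+1}+\dots+\theta^j$, with $i<j$, belongs to $S$. Let the columns of $B$ be an orthonormal basis of $H^\perp$.*

*Then, for some $\alpha$, the plant with $A=\mathrm e^{-\gamma\nu}R_\alpha$ has a symmetric two-rate set $C$ with $\lambda=1$ and $\sqrt{\lambda_L}=\beta:=\mathrm e^{-\gamma/4}$. If $g=|\cdot|$, then also $(A+BK)C\subseteq\beta C$ for $K=-B^\top A$, and $|x|/2\le\|x\|_C\le|x|$.*

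*Proof.* For each integer $k\ge1$, the map $\alpha\mapsto k\alpha$ preserves the measure on $\mathbb T^p$. A union bound gives an $\alpha$ such that $k\alpha\notin S$ for all $1\le k<1/\nu$.

Let $\|\cdot\|$ be the dual norm of $g$; it is also invariant under every $R_\theta$. Let $\Pi(x)$ minimize this norm over $x+H^\perp$, chosen so that $\Pi(tx)=t\Pi(x)$ for real $t$. By duality, for each $x$ there is $y\in H$ with $g(y)=1$ and

$$
y^\top x=y^\top\Pi(x)=\|\Pi(x)\| . \tag{12}
$$

Take $x^0$ in the range of $\Pi$, and put $x^i=\Pi(A^{k_i}x^{i-1})$ with integers $k_i\ge1$. We claim that

$$
\|x^4\|\le\mathrm e^{-\gamma}\|x^0\|. \tag{13}
$$

If $\sum_ik_i\ge1/\nu$, this follows from the scalar factor in $A$. Otherwise, suppose that (13) fails. The norms $\|x^i\|$ are nonincreasing, so $\|x^i\|\ge(1-\gamma)\|x^{i-1}\|>0$ for each $i$. Choose $y^i$ for $x^i$ as in (12). Then

$$
\big(y^i+R_{k_i\alpha}y^{i-1}\big)^\top R_{k_i\alpha}x^{i-1}\ge\|x^i\|+\|x^{i-1}\|\ge(2-\gamma)\|x^{i-1}\| .
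$$

We have obtained a chain with $\theta^i=k_i\alpha$, contrary to the choice of $\alpha$. This proves (13).

Consider all finite compositions of the maps $x\mapsto Ax$ and $x\mapsto\beta^{-1}\Pi(Ax)$. By (13), a composition containing the second map $s\ge1$ times multiplies norms by at most

$$
\exp\big(\gamma s/4-\gamma\lfloor(s-1)/4\rfloor\big)\le\mathrm e^\gamma<2 .
$$

Let $C$ be the closed convex hull of the unit ball of $\|\cdot\|$ and all its images under these compositions. It lies between that ball and its double. The matrix $A$ maps the generating set into both $C$ and $\beta C+H^\perp$. These sets are closed and convex, so (2) follows.

If $g=|\cdot|$, then $\Pi=I-BB^\top$ is linear and $\Pi A=A+BK$, which gives the remaining inclusion. ∎

**Proposition 5.** *Let $p=\lfloor m/2\rfloor+1$. For all sufficiently small $\gamma$, the hypothesis of Lemma 3 can be met with*

a) *$g=|\cdot|$ and $\nu\asymp\gamma^{p/2}$, if $m\ne2$;*

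b) *a suitable invariant norm and $\nu\asymp\gamma\sqrt{\log(1/\gamma)}$, if $m=2$.*

*Proof of a).* For odd $m$, let $H=\mathbb R(1,\dots,1)$. For even $m\ge4$, so that $p\ge3$, let

$$
H=\{(s+\omega_jt)_{j=1}^p:s,t\in\mathbb R\},\qquad\omega_1=\mathrm i,\quad\omega_2=2\mathrm i,\quad\omega_3=\dots=\omega_p=1+\mathrm i .
$$

In both cases $H$ has codimension $m$, and all coordinates of its unit vectors are bounded away from zero. The parallelogram law and (11) give $|y^1-R_{\theta^1}y^0|\le2\sqrt\gamma$.

We claim that $y^1=\pm y^0+O(\sqrt\gamma)$. This is trivial for odd $m$. For even $m$, the first three squared moduli of $y\in H$ are

$$
s^2+t^2,\qquad s^2+4t^2,\qquad s^2+2st+2t^2 .
$$

They determine $(y_1)^2=s^2-t^2+2\mathrm ist$ linearly, and they are unchanged by $R_\theta$. Hence $(y_1^1)^2-(y_1^0)^2=O(\sqrt\gamma)$. Factoring gives $y^1_1=\pm y^0_1+O(\sqrt\gamma)$. The first coordinate determines $y\in H$ linearly, so the claim follows.

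Thus $R_{\theta^1}y^0=\pm y^0+O(\sqrt\gamma)$, and each component of $\theta^1$ is within $O(\sqrt\gamma)$ of $\pi\mathbb Z$. The set $S$ of such points has measure $O(\gamma^{p/2})$.

*Proof of b).* Let $H=\{(s+\mathrm it,\ s+2\mathrm it):s,t\in\mathbb R\}$. For nonzero $y\in H$, put $\phi=\arg y_1$. Then

$$
r:=\frac{|y_2|}{|y_1|}=\sqrt{1+3\sin^2\phi}\in[1,2],\qquad\arg y_2=\chi(\phi),\qquad\frac{d\chi}{d\phi}=\frac2{1+3\sin^2\phi}.
$$

The tangencies occur at $r=1$ and $r=2$, and we give the norm extra curvature near these values. With $L=\log(1/\gamma)$, define

$$
g(y)=|y|+\frac1L\int_1^2\max\{a|y_1|,|y_2|\}\left(\frac1{a-1+\gamma}+\frac1{2-a+\gamma}\right)da .
$$

This norm is invariant under every $R_\theta$, and $g\asymp|\cdot|$ uniformly in $\gamma$.

Consider one link of a chain, with $y=y^i$ and $\tilde y=R_{\theta^i}y^{i-1}$. All their coordinates have modulus $\asymp1$. The defect $g(y)+g(\tilde y)-g(y+\tilde y)$ is at most $\gamma$, and each norm entering $g$ contributes a nonnegative amount to it.

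The Euclidean term shows that the angle between $y$ and $\tilde y$ is $O(\sqrt\gamma)$. With $\phi_i=\arg y_1^i$ and $\Theta(\phi)=(\phi,\chi(\phi))\in\mathbb T^2$, this gives

$$
\theta^i=\Theta(\phi_i)-\Theta(\phi_{i-1})+O(\sqrt\gamma),\qquad\sin^2\phi_i-\sin^2\phi_{i-1}=O(\sqrt\gamma). \tag{14}
$$

For the integral term, suppose by symmetry that the two ratios satisfy $r\le\tilde r$. For $a\in[r,\tilde r]$, the defect of $\max\{a|y_1|,|y_2|\}$ is at least $\min\{(a-r)|y_1|,(\tilde r-a)|\tilde y_1|\}$. Integration yields

$$
(\tilde r-r)^2\lesssim\gamma L\,\min\{\tilde r-1+\gamma,\ 2-r+\gamma\}.
$$

Hence $\sqrt{r-1}$ and $\sqrt{2-r}$ change by $O(\sqrt{\gamma L})$ along a link. The same is then true of $|\sin\phi|=\sqrt{(r^2-1)/3}$ and $|\cos\phi|=\sqrt{(4-r^2)/3}$.

Two of the five angles, say $\phi_i$ and $\phi_j$ with $i<j$, lie in the same closed quadrant. Write $[\,\cdot\,]$ for increments from $\phi_i$ to $\phi_j$ within that quadrant. The preceding estimate gives $[\phi]=O(\sqrt{\gamma L})$.

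One of $|\sin\phi_i|$ and $|\cos\phi_i|$ is at least $1/\sqrt2$. By (14), therefore, one of $[\sin\phi]$ and $[\cos\phi]$ is $O(\sqrt\gamma)$. Integrating the bounds $|d\chi/d\phi-2|\le6|\sin\phi|$ and $|d\chi/d\phi-\frac12|\le2|\cos\phi|$ gives

$$
\big|[\chi]-2[\phi]\big|\le6\big|[\cos\phi]\big|,\qquad\big|[\chi]-\tfrac12[\phi]\big|\le2\big|[\sin\phi]\big| .
$$

By (14), the sum $\theta^{i+1}+\dots+\theta^j$ thus lies in one of two fixed rectangles centered at the origin of $\mathbb T^2$. They have length $O(\sqrt{\gamma L})$, width $O(\sqrt\gamma)$, and directions $(1,2)$ and $(2,1)$. Their union is the required set $S$. ∎

### E. Exact Order and Consequences

The upper and lower estimates now match.

**Theorem 1.** *For every $m\ge1$, relation (1) holds with constants depending only on $m$. The lower bound is attained in dimension $2\lfloor m/2\rfloor+2$. For $m\ne2$, it is attained by law (4) with a linear $\kappa_0$.*

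*Proof.* Since $\Delta_m$ is nondecreasing and at most one, it suffices to treat small $\eta$. Put $p=\lfloor m/2\rfloor+1$.

For the upper bound, apply Lemma 1. The alternative $\delta\lesssim\eta$ is stronger than required. Otherwise $\lfloor d/2\rfloor\le p$, and Proposition 3 gives $\delta\lesssim\eta^{2/(p+2)}$.

Suppose now that $m=2$. If $d=3$, Proposition 3 gives the stronger bound $\delta\lesssim\eta^{2/3}$. If $d=4$, then $\dim H\ge2$ and $\delta'\lesssim\sqrt\eta$, so $\log(1/\delta')\gtrsim\log(1/\eta)$. Proposition 4 then gives $\delta^2\sqrt{\log(1/\eta)}\lesssim\eta$.

For the lower bound, Lemma 3 yields $\Delta_m(\eta)\ge1-\mathrm e^{-\gamma/4}\ge\gamma/8$ whenever $\gamma\nu\le\eta$. By Proposition 5, this condition holds when $\gamma$ is a small constant times the right-hand side of (1). ∎

**Remark 1.** The extremal frequencies are not exceptional. If $\nu$ is replaced by $100\nu$, the union bound in Lemma 3 excludes at most one percent of the vectors $\alpha$. Only the constants change.

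We return to reachable sets. The Markov ultimate bounds proposed in [1] have the form

$$
\mathcal R=\Big\{e:\ \|e\|_C^2\le\frac{\tau}{\varepsilon(1-\hat\lambda)}\Big\},\qquad\tau\ge\mathbb E\|w_k\|_C^2,\quad\lambda_L\le\hat\lambda<1, \tag{15}
$$

where $\varepsilon$ is the violation level. There, $C=\mathscr E(P,1)$ and $\tau=\operatorname{Tr}(PW)$.

**Corollary 1.** *Let $0<\eta\le1/2$.*

a) *If $n>m$, $|\mu_{m+1}|\ge1-\eta$ and $C$ is a symmetric two-rate set, then every set (15) contains $\mathscr E(W^{-1},r)$ for some $r\gtrsim1/(\varepsilon\Delta_m(\eta))$.*

b) *If $m\ne2$, there are such a plant, a law (4) with linear $\kappa_0$, and a squared norm $V$ with $|e|^2/5\le V(e)\le|e|^2$, for which*

$$
\mathbb E[V(e_{k+1})\mid e_k]\le\lambda V(e_k)+\operatorname{Tr}W,\qquad\lambda<1 .
$$

*In the region of linearity, $\lambda$ can be replaced by a rate satisfying $1-\lambda_L\gtrsim\Delta_m(\eta)$.*

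*Proof.* For a), Assumption 1 holds and $\sqrt\lambda\ge|\mu_1|\ge1-\eta$. Hence

$$
1-\hat\lambda\le2\big(\eta+\Delta_m(\eta)\big)\lesssim\Delta_m(\eta).
$$

Also $y^\top Wy=\mathbb E(y^\top w_k)^2\le\tau h_C(y)^2$ for all $y$. Thus $\mathscr E(W^{-1},1)\subseteq\sqrt\tau\,C$, which proves a).

For b), take the set $C$ constructed for $\eta/2$, and multiply $A$ and $K$ by $\sqrt\lambda=1-\eta/2$. Define

$$
V(e)=\min_x\big\{\|x\|_C^2+|e-x|^2\big\}.
$$

The bounds on $V$ follow from Lemma 3. At the minimizer, $|e-x|\le\|x\|_C$, since otherwise moving $x$ toward $e$ would lower the sum.

Both $A$ and $A+BK$ have Euclidean norm at most $\sqrt\lambda$. The trial points $Ax$ and $(A+BK)x$ therefore give

$$
V(Ae)\le\lambda V(e),\qquad V((A+BK)e)\le\lambda\,\frac{1+\beta^2}2\,V(e).
$$

Convexity covers all values of $\vartheta$ in (4). Finally, keeping the trial point fixed gives $\mathbb EV(e+w_k)\le V(e)+\operatorname{Tr}W$. ∎

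The larger gap is thus obtained with a noise term that stays bounded as $\eta\to0$.

**Remark 2.** Corollary 1 concerns the size of (15) and the drift inequalities behind it. It makes no claim about coverage when $\hat\lambda<\lambda$. The derivation of the effective rate in [1, Proposition 2] replaces conditional expectations by unconditional ones, and none of our results uses that step.

The case $m=n-1$ can be stated without reference to control.

**Corollary 2.** *Let $T$ be a linear contraction of a real normed space of dimension $n\ge2$, with $|\det T|\ge1-\eta$ and $0<\eta\le1/2$. Then*

$$
1-\|T^{-1}\|^{-1}\le c_n\,\eta^{2/(\lfloor n/2\rfloor+2)},
$$

*where $c_n$ depends only on $n$. The exponent is optimal for every $n$.*

*Proof.* Let $C$ be the unit ball. Choose $y\ne0$ with $h_C(T^\top y)=h_C(y)/\|T^{-1}\|$, and let $\operatorname{im}B=y^\perp$. Then $C$ is a two-rate set for $(T,B)$, with $m=n-1$, $\lambda=1$ and gap $1-\|T^{-1}\|^{-1}$. All eigenvalues have modulus at least $1-\eta$. Lemma 1 and Proposition 3, with $d=n$, give the bound.

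For even $n$, the construction of Proposition 5a with $m=n-1$ has $|\det A|\ge1-O(\gamma^{1+n/4})$. By (5), it also has $\|A^{-1}\|\ge\mathrm e^{\gamma/4}$. For odd $n$, add an identity block of size one and use the maximum of the two norms. ∎

## IV. Numerical Example

For one input, the optimal order has an explicit realization. Let $N\ge3$, $\rho=(\cos(\pi/N))^{1/N}$, and

$$
A=\rho\begin{bmatrix}\cos(\pi/N)&-\sin(\pi/N)\\ \sin(\pi/N)&\cos(\pi/N)\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=-B^\top A .
$$

With $x=(1,0)^\top$, consider the polygon $C=\operatorname{co}\{\pm A^kx:0\le k<N\}$. Since $A^Nx=-\rho^Nx$, we have $AC\subseteq C$. Moreover,

$$
(A+BK)A^{k-1}x=\rho^k\cos(k\pi/N)\,x,\qquad1\le k\le N .
$$

Each coefficient has modulus at most $\cos(\pi/N)=\rho^N$. The polygon therefore certifies $\lambda=1$ and $\lambda_L=\rho^{2N}$ for the saturated linear controller.

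By Proposition 2, every ellipsoid with $\lambda\le1$ has $\lambda_L\ge\rho^4$, whatever the feedback. The table evaluates these formulas.

| $N$ | $1-\rho$ | Upper bound on $1-\lambda_L$, ellipsoids | $1-\lambda_L$, polygon | Ratio |
|---|---|---|---|---|
| 4 | $8.30\cdot10^{-2}$ | $2.93\cdot10^{-1}$ | $5.00\cdot10^{-1}$ | 1.7 |
| 16 | $1.21\cdot10^{-3}$ | $4.84\cdot10^{-3}$ | $3.81\cdot10^{-2}$ | 7.9 |
| 64 | $1.88\cdot10^{-5}$ | $7.53\cdot10^{-5}$ | $2.41\cdot10^{-3}$ | 32.0 |

As $N\to\infty$, we have $\eta=1-\rho\sim\pi^2/(2N^3)$ and $\delta\sim(\pi^2/2)^{1/3}\eta^{2/3}$. By Theorem 1, no convex set improves this gap by more than a constant factor. The pair $(A,B)$ is controllable, so its unsaturated poles could be placed at zero. The limit comes from using one shape, over one step, in both regimes.

## V. Conclusion

We determined the exact order of the largest gap between the saturated and unsaturated contraction rates of a convex set, over plants with more slow modes than inputs. Ellipsoids give a gap at most linear in the damping. General convex sets give a fractional power fixed by the number of inputs, with a logarithmic correction only for two inputs.

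Our upper bounds also apply to componentwise saturation of a linear gain with $m\ge2$, and to law (4) with a linear gain when $m=2$. Whether they are sharp in these smaller classes remains open.
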